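# The Cost of Adjusting Only the Bandwidth When the Errors Have an Arbitrary Stationary Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates for fixed-design regression with correlated errors have mostly been found one family of correlations at a time. We treat all stationary correlations together in the model $Y_s(x_t)=g(x_t)+\epsilon_s(x_t)$, with $m$ subjects, $n$ equally spaced points, Gaussian errors, and sample means of variance at most one. The regression function is known to satisfy $\|g^{(k)}\|_{L_p}\le 1$, and the criterion is mean averaged squared error.

For $2<p<\infty$, the minimax risk with known correlation is determined, up to constants depending only on $k$ and $p$, by an explicit functional of the error spectrum. A boundary-corrected kernel estimator with a data-based bandwidth attains this order without knowing the correlation, even when $m=1$. For $p=2$ the estimator loses at most a factor of order $(\log n)^{2k}$. No estimator that is not given the correlation has a smaller order of worst-case loss, provided $m\le n^a$ for a fixed $a<1$ ($a<1/6$ if $k=1$). For $p=\infty$ the estimator is within a constant factor of the best linear estimator and within $O(\log n)$ of the best estimator. Corresponding results are proved for difference quotients of $g$.

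Key Words: Growth curves; stationary errors; minimax risk; bandwidth selection; boundary effects; spectral leakage.

## 1. INTRODUCTION

### 1.1 The Model

Suppose that $m$ independent subjects are measured at the times $x_t=t/n$:

$$Y_s(x_t)=g(x_t)+\epsilon_s(x_t),\qquad s=1,\dots,m,\quad t=1,\dots,n. \tag{1.1.1}$$

The errors of each subject form a segment of a centered stationary Gaussian sequence with variance $\sigma^2$ and correlation function $\gamma$. Let $\bar y$ and $\bar\epsilon$ denote averages over subjects. There is a symmetric measure $F$ on $[-\pi n,\pi n]$, the *error spectrum*, for which

$$\operatorname{cov}[\bar\epsilon(x_t),\bar\epsilon(x_u)]=\frac{\sigma^2}{m}\gamma(x_t-x_u)=\int e^{i\omega(x_t-x_u)}F(d\omega). \tag{1.1.2}$$

Our only condition on $F$ is that its total mass $\sigma^2/m$ be at most one. The set of such spectra is denoted by $\mathcal F$. A member of $\mathcal F$ may have atoms, poles or gaps, and may change arbitrarily with $m$ and $n$.

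For an integer $k\ge1$ and $2\le p\le\infty$, let $\mathcal G_p$ be the class of functions on $[0,1]$ with $g^{(k-1)}$ absolutely continuous and $\|g^{(k)}\|_{L_p}\le1$.

Velocity and acceleration are also of interest in growth studies. We therefore fix $r\in\{0,\dots,k-1\}$, put $q=k-r$, and estimate the difference quotients

$$g^{[r]}_t=n^r\Delta^r g(x_t),\qquad t=1,\dots,n-r, \tag{1.1.3}$$

where $\Delta$ is the forward difference. The case $r=0$ is the estimation of $g$ itself.

### 1.2 The Measures of Error

For a vector $f$ of any length, write $\|f\|_n^2=n^{-1}\sum_t f_t^2$.

**Definition (1.2.1)** The maximal mean averaged squared error of an estimator $\tilde g$ is

$$R(\tilde g,F)=\sup_{g\in\mathcal G_p}E\|\tilde g-g^{[r]}\|_n^2 .$$

Its infimum over all estimators is $R^*(F)$, and its infimum over linear estimators $W\bar y$ is $R_{\rm lin}(F)$. In both infima the estimator may depend on $F$.

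**Definition (1.2.2)** The *cost of an unknown correlation* is

$$\Pi_{n,m}=\inf_{\tilde g}\ \sup_{F\in\mathcal F}\frac{R(\tilde g,F)}{R^*(F)},$$

where $\tilde g$ ranges over all measurable functions of the $mn$ observations and $0/0=1$.

**Definition (1.2.3)** With the convention $0^0=1$, let

$$V(\Omega)=\int_{|\omega|\le\Omega}\omega^{2r}F(d\omega),\qquad M(F)=\inf_{\Omega\ge1}\{\Omega^{-2q}+V(\Omega)\}. \tag{1.2.1}$$

The letters $c$ and $C$ denote positive constants that depend only on $k$ and $p$ unless otherwise stated. Throughout, $n$ exceeds a constant depending only on $k$.

### 1.3 The Problem

Holiday, Wehrly and Hart (1987) asked how much a kernel estimator loses when it responds to correlation through its bandwidth alone. A large loss would call for weights built from an estimate of the correlation, as in generalized least squares. They investigated the question numerically for Ornstein–Uhlenbeck errors. Their standard of comparison depended on the unknown $g$, so we replace it with the attainable standards $R^*$ and $R_{\rm lin}$.

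In Chapter 2 we construct kernel weights determined by $n$, $k$, $r$ and a bandwidth. The bandwidth is selected from $\bar y$, using knowledge of the class $\mathcal G_p$ but none of $F$. For $2<p<\infty$ the resulting estimator $\hat g$ satisfies

$$cM(F)\le R^*(F)\le R(\hat g,F)\le CM(F)\qquad\text{for every }F\in\mathcal F. \tag{1.3.1}$$

For these classes, exact knowledge of the correlation is thus worth at most a constant factor.

Chapter 3 shows that (1.3.1) fails at both ends of the range of $p$. Its main result concerns the usual Sobolev class $p=2$, for which

$$\Pi_{n,m}\asymp(\log n)^{2q} \tag{1.3.2}$$

whenever $m\le n^a$ for a fixed $a<1$ ($a<1/6$ if $k=1$). The kernel estimator attains this order. The loss arises at the boundary, and estimating the correlation from the subjects cannot reduce its worst-case order.

### 1.4 A Review of Related Work

Hart and Wehrly (1986) studied kernel estimators in model (1.1.1) for a fixed correlation function. Cai and Yuan (2011) found minimax rates for the mean of discretely sampled curves, and Berger and Holzmann (2025) treated its derivatives. In these two papers the worst case is taken over a class of error processes, whereas $R^*(F)$ refers to each process separately.

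For a single series, Hall and Hart (1990), Wang (1996), and Johnstone and Silverman (1997) considered long-range dependence, and Beran and Feng (2002) included antipersistence. Caron Parte, Dedecker and Michel (2026) study penalized estimators under short- and long-range dependence. Yang (2001) allowed general Gaussian dependence, but with a random design independent of the errors. Opsomer, Wang and Yang (2001) provide a survey. We know of no earlier result giving the fixed-design minimax rate for every stationary correlation, or the cost (1.3.2).

The closest precedent for (1.3.1) is Pinsker (1980). For a periodic Sobolev class and a circulant covariance, his linear minimax weights depend on the noise through a single number, which acts as a bandwidth. Result (1.3.2) shows that the problem on an interval behaves differently. For a general known covariance, Juditsky and Nemirovski (2018) obtain nearly minimax linear estimators by convex programming. The Gaussian prior argument of Section 2.1 follows these two papers.

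Our kernels use filter sharpening (Kaiser and Hamming, 1977) and Tukey's twicing (see Stuetzle and Mittal, 1979). Our bandwidth rule is of the type introduced by Goldenshluger and Lepski (2011), with the roles of bias and noise exchanged.

## 2. KERNEL ESTIMATION UNDER ARBITRARY CORRELATION

### 2.1 Lower Bounds When the Correlation Is Known

We will often use the inequalities

$$(2/\pi)|\omega|\le n|e^{i\omega/n}-1|\le|\omega|,\qquad|\omega|\le\pi n. \tag{2.1.1}$$

**Lemma (2.1.1)** For every $F\in\mathcal F$,

(a) $R_{\rm lin}(F)\ge cM(F)$;

(b) $R^*(F)\ge cM(F)$ if $p<\infty$, and $R^*(F)\ge cM(F)/\log n$ if $p=\infty$.

**Proof:** Assume $M(F)>0$. Since $M(F)\le2$, we may choose $\Omega\ge1$ with $\Omega^{-2q}=M(F)/2$. By (1.2.1), the number $V=V(\Omega)$ satisfies $\Omega^{2q}V\ge1$.

Let $\xi$ be a centered stationary Gaussian process on the line whose spectrum is $F$ restricted to $[-\Omega,\Omega]$, with any atom at zero deleted if $r\ge1$. Give $g$ the prior distribution of $\eta\xi$, where $0<\eta\le1$. We may write $\bar\epsilon=\xi'+\xi''$, where $\xi,\xi',\xi''$ are independent and $\xi'$ is distributed as $\xi$. Then

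$$g=\frac{\eta^2}{1+\eta^2}(\eta\xi+\xi')+\zeta,\qquad \zeta=\frac{\eta(\xi-\eta\xi')}{1+\eta^2}.$$

The process $\zeta$ is independent of $\eta\xi+\xi'$, $\xi''$ and the residuals $\epsilon_s-\bar\epsilon$, which together determine the data. Hence the error of any estimator is the sum of $-\zeta^{[r]}$ and an independent vector. By (2.1.1),

$$\mu:=E\|\zeta^{[r]}\|_n^2\ge c\eta^2V. \tag{2.1.2}$$

For (a), take $\eta^2=1/(2\Omega^{2q}V)$. Consider also the random function

$$\Omega^{-q}|\omega|^{-r}\cos(\omega x+\phi),$$

where $\phi$ is uniform on $[0,2\pi]$ and $\omega$ is drawn independently from $\omega^{2r}I\{|\omega|\le\Omega\}F(d\omega)/V$. This function belongs to $\mathcal G_\infty\subset\mathcal G_p$ and has the same first two moments as $\eta\xi$. A linear estimator has the same average risk under the two priors. That risk is at least $\mu\ge cM(F)$.

For (b), the process $X=\xi^{(k)}$ has variance $v\le\Omega^{2q}V$. We claim that $E\|X\|_{L_p}^2\le\beta v$, with $\beta=p$ for $p<\infty$ and $\beta=C\log n$ for $p=\infty$. The first case follows from the moments of the normal distribution. For the second, $X'$ has variance at most $(\pi n)^2v$, so that

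$$E\sup_{[0,1]}|X|^j\le E\int_0^1\{|X|^j+j|X|^{j-1}|X'|\}\le(1+j\pi n)(jv)^{j/2}.$$

Taking $j=2\log n$ proves the claim.

Now let $\eta^2=1/(24\beta\Omega^{2q}V)$. Markov's inequality gives $\Pr(g\notin\mathcal G_p)\le1/24$. A centered Gaussian measure gives a ball its greatest probability when the ball is centered at zero (Anderson, 1955). Also $E\|\zeta^{[r]}\|_n^4\le3\mu^2$. The Paley–Zygmund inequality therefore gives, for any $\tilde g$,

$$\Pr\{\|\tilde g-g^{[r]}\|_n^2\ge\mu/2\}\ge\Pr\{\|\zeta^{[r]}\|_n^2\ge\mu/2\}\ge1/12.$$

It follows that $R(\tilde g,F)\ge\mu/48\ge cM(F)/\beta$. ∎

### 2.2 The Estimators

The noise at high frequencies may be far larger than $M(F)$. The kernel must therefore let very little of it through, even at the boundary. We achieve this by letting the order of the kernel grow slowly as the bandwidth decreases.

Let $S$ be the shift, $(Sf)_t=f_{t+1}$. A *filter* is a polynomial in $S$ and $S^{-1}$, and its transfer function is its value at $S=e^{i\omega/n}$. By Parseval's identity, its norm on square summable sequences is the maximum modulus of its transfer function.

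Define the moving average $A_b=b^{-1}(1+S+\dots+S^{b-1})$. For $|\omega|\le\pi n$ it satisfies

$$|A_b(\omega)|\le\min\Big\{1,\frac{\pi n}{b|\omega|}\Big\},\qquad|1-A_b(\omega)|\le\frac b2\,|e^{i\omega/n}-1|. \tag{2.2.1}$$

Let $\chi_\ell(y)$ be the probability that a binomial $(2\ell-1,y)$ variable is at least $\ell$. This polynomial satisfies

$$0\le\chi_\ell(y)\le\min(1,4y)^\ell,\qquad1-\chi_\ell(y)=\chi_\ell(1-y),\qquad0\le y\le1. \tag{2.2.2}$$

For a bandwidth $h=b/n$, put

$$\ell=\ell(h)=\lceil k+1+k\log_2(1/h)\rceil,\qquad D=2q\ell b.$$

Fix $h_0\le1/2$, depending only on $k$, such that $8kh\ell(h)\le1$ for all $h\le h_0$. Assume $n\ge1/h_0$, so that $2D\le n-r$ when $h\le h_0$. The interior and boundary kernels are

$$K=\chi_\ell(A_bA_b^*),\qquad K_+=1-(1-A_b^\ell)^q,\qquad K_-=K_+^*, \tag{2.2.3}$$

where the asterisk replaces $S$ by $S^{-1}$.

For $f\in\mathbb R^{n-r}$, define $(W_hf)_t$ to be $(K_+f)_t$ if $t\le D$, to be $(K_-f)_t$ if $t>n-r-D$, and to be $(Kf)_t$ at the remaining, *interior*, points. Only the available coordinates of $f$ are used. Let $W_0$ be the identity. Our estimators are

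$$\hat g_h=W_h\bar y^{[r]},\qquad h\in\mathcal H=\{0\}\cup\{2^j/n:\ j\ge0,\ 2^j/n\le h_0\}. \tag{2.2.4}$$

**Lemma (2.2.1)** Let $h\in\mathcal H$ be positive.

(a) $\|W_hf\|_n\le C\|f\|_n$ for all $f$.

(b) If $f_t=e^{i\omega x_t}$ and $2\pi/h\le|\omega|\le\pi n$, then $|(W_hf)_t|\le2^q\{2\pi/(h|\omega|)\}^\ell$ for every $t$.

(c) If $g\in\mathcal G_p$, then

$$\|W_hg^{[r]}-g^{[r]}\|_n\le(4h)^q\{1+\ell^q(\ell h)^{1/2-1/p}\}. \tag{2.2.5}$$

The interior coordinates alone have norm at most $(4h)^q$.

**Proof:** We have $|K(\omega)|\le\min(1,2|A_b(\omega)|)^{2\ell}$ and $|K_\pm(\omega)|\le2^q|A_b(\omega)|^\ell$. Together with (2.2.1), these give (a) and (b).

For (c), note that $g_t^{[k]}=Eg^{(k)}(x_t+U/n)$, where $U$ is a sum of $k$ independent uniform variables on $[0,1]$. The densities of the variables $x_t+U/n$, summed over all integers $t$, equal $n$ almost everywhere. For any interval $\mathcal J\subset[0,1]$, the inequalities of Jensen and Hölder now yield

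$$\frac1n\sum_{t:\,[x_t,x_{t+k}]\subset\mathcal J}|g_t^{[k]}|^2\le\int_{\mathcal J}|g^{(k)}|^2\le|\mathcal J|^{1-2/p}. \tag{2.2.6}$$

Since $1-|A_b|^2\le2|1-A_b|$ and $\ell\ge q$, (2.2.1) and (2.2.2) give

$$|1-K(\omega)|\le(4b)^q|e^{i\omega/n}-1|^q.$$

Thus $1-K$ is the product of $\Delta^q$ and a filter of norm at most $(4b)^q$. Because $\Delta^qg^{[r]}=n^{-q}g^{[k]}$, the interior bound follows from (2.2.6).

In the same way, $1-K_+$ is the product of $\Delta^q$ and a filter of norm at most $(\ell b/2)^q$. The rows $t\le D$ involve $g$ only on an interval of length at most $(2D+r)/n\le6q\ell h$. By (2.2.6), their bias has norm at most $(\ell h/2)^q(6q\ell h)^{1/2-1/p}$. The right boundary is treated in the same manner. Adding the three bounds gives (2.2.5). ∎

### 2.3 Selection of the Bandwidth

Let $B(0)=0$. For $h>0$, let $B(h)$ be the largest value of the right side of (2.2.5) over the positive members of $\mathcal H$ not exceeding $h$. Then $B$ is known and nondecreasing, and

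$$B(h)\le Ch^q\quad(p>2),\qquad B(h)\le C(h\log n)^q\quad(p=2). \tag{2.3.1}$$

Any discrepancy between two estimates beyond what bias can explain must be due to noise. With all bandwidths ranging over $\mathcal H$, we accordingly define

$$\hat Z(h)=\max_{h'\ge h}\{\|\hat g_h-\hat g_{h'}\|_n-2B(h')\}_+ . \tag{2.3.2}$$

Let $\hat h$ be the smallest minimizer of $\hat Z(h)+2B(h)$, and put $\hat g=\hat g_{\hat h}$.

**Lemma (2.3.1)** Let $Z(h)=\max_{h'\ge h}\|W_{h'}\bar\epsilon^{[r]}\|_n$. For all $g\in\mathcal G_p$, $F\in\mathcal F$ and $h\in\mathcal H$,

(a) $\|\hat g-g^{[r]}\|_n\le5\{B(h)+Z(h)\}$;

(b) $EZ(0)^2\le CV(\pi n)$, and $EZ(h)^2\le C\{V(4\pi/h)+h^{2q}\}$ if $h>0$.

**Proof:** For $h'\ge h$ we have $\|\hat g_{h'}-g^{[r]}\|_n\le B(h')+Z(h)$. Hence $\hat Z(h)\le2Z(h)$. By (2.3.2) and the choice of $\hat h$,

$$\|\hat g-\hat g_h\|_n\le\hat Z(\min\{h,\hat h\})+2B(\max\{h,\hat h\})\le2\{\hat Z(h)+2B(h)\}.$$

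Part (a) follows from the triangle inequality.

The bound on $EZ(0)^2$ follows from Lemma (2.2.1)(a) and (2.1.1). For $h>0$, use the spectral representation to split $\bar\epsilon^{[r]}$ into its parts with $|\omega|\le4\pi/h$ and $|\omega|>4\pi/h$. By Lemma (2.2.1)(a), the first part contributes at most $CV(4\pi/h)$.

For the second part, let $h'\ge h$ and $\ell'=\ell(h')$. Since $\ell'\ge k+1$ and $2^{-\ell'}\le(h')^k$, every $|\omega|>4\pi/h$ satisfies

$$|\omega|^r\Big(\frac{2\pi}{h'|\omega|}\Big)^{\ell'}\le\Big(\frac{4\pi}h\Big)^r\Big(\frac h{2h'}\Big)^{\ell'}\le(4\pi)^rh^q\,\frac h{h'}.$$

Bound the squared maximum over $h'$ by a sum of squares and apply Lemma (2.2.1)(b). Since $F$ has mass at most one, the second part contributes at most $Ch^{2q}\sum_{h'\ge h}(h/h')^2\le Ch^{2q}$. ∎

### 2.4 The Minimax Risk

**Theorem (2.4.1)** In model (1.1.1), the following hold for all $n\ge1/h_0$, $m\ge1$ and $F\in\mathcal F$.

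(i) If $2<p<\infty$, then $cM(F)\le R^*(F)\le R(\hat g,F)\le CM(F)$.

(ii) If $p=2$, then $cM(F)\le R^*(F)\le R(\hat g,F)\le C(\log n)^{2q}M(F)$.

(iii) If $p=\infty$, then $R(\hat g,F)\le CM(F)$ and $M(F)\le C\min\{R_{\rm lin}(F),\ R^*(F)\log n\}$.

**Proof:** In view of Lemma (2.1.1), we need only bound $R(\hat g,F)$. If $M(F)=0$, then $V(\pi n)=0$, and Lemma (2.3.1) with $h=0$ shows that the risk is zero.

Otherwise choose $\Omega\ge1$ with $\Omega^{-2q}+V(\Omega)\le2M(F)$. If $\Omega\ge\pi n$, use $h=0$ again. If $8\pi/h_0\le\Omega<\pi n$, take $h\in\mathcal H$ between $4\pi/\Omega$ and $8\pi/\Omega$. Then $V(4\pi/h)\le V(\Omega)$, and the result follows from Lemma (2.3.1) and (2.3.1).

In the remaining case $\Omega<8\pi/h_0$, so $M(F)\ge c$. Take the largest member $h$ of $\mathcal H$. It exceeds $h_0/2$, so that $V(4\pi/h)\le C$, and the same two results complete the proof. ∎

The upper bounds on $R(\hat g,F)$ in terms of $M(F)$ use only second-order stationarity. Normality enters through the lower bounds.

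Several familiar rates can be read from (1.2.1).

(1) Suppose $r=0$ and $V(\Omega)\asymp m^{-1}(\Omega/n)^\alpha$ for $1\le\Omega\le\pi n$, where $\alpha>0$. Then $M(F)\asymp(mn^\alpha)^{-2k/(2k+\alpha)}$ for $m\le n^{2k}$. The cases $\alpha<1$, $\alpha=1$ and $\alpha>1$ correspond to long memory, short memory and antipersistence.

(2) If $r=0$, $\sigma^2$ is fixed, and $\gamma$ is a fixed continuous correlation function, then $M(F)\asymp1/m$.

(3) For fixed Ornstein–Uhlenbeck errors and $r\ge1$, we have $V(\Omega)\asymp\Omega^{2r-1}/m$ for $1\le\Omega\le\pi n$. Hence $M(F)\asymp m^{-2q/(2k-1)}$ for $m\le n^{2k-1}$.

## 3. THE LIMITS OF BANDWIDTH ADJUSTMENT

### 3.1 Introduction

We now examine the logarithms in Theorem (2.4.1), taking $p=2$ until Section 3.5.

The construction has two ingredients. First, noise that has been differenced about $\log n$ times is easy to remove in the interior, but it can imitate a comparatively wide bump at the boundary. Second, if the noise is a sum of slightly fewer than $n/2$ sinusoids with known frequencies, then its boundary values can be recovered from its interior values. We show that a small uncertainty in the frequencies prevents this recovery, even with many subjects.

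### 3.2 A Family of Error Processes

Fix $0<\delta\le1$ and $0<a<1$, with $a<1/6$ if $k=1$. Let $b$ be a positive integer, put $H=b/n$, and assume

$$H\le n^{-\delta},\qquad m\le H^{-a}. \tag{3.2.1}$$

In Sections 3.2–3.4, constants may also depend on $\delta$ and $a$, and $n$ is sufficiently large. All limits are uniform under (3.2.1). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Put $\lambda=\log n$, and define $c_0$ and $\tau>0$ by

$$c_0=\frac{1-a}8,\quad\tau^2=\frac{\sqrt m\,H^{k-1/2}}\lambda\quad(k\ge2);\qquad c_0=\frac{1/6-a}8,\quad\tau^2=\frac{H^{2/3}}\lambda\quad(k=1).$$

Substitution shows that

$$\tau\lambda\to0,\qquad\frac{\lambda^2(H+\tau^2)\tau^4}m\le2H^{2k},\qquad\frac{\lambda^{2k+4}m^2H^{2k-1-8c_0}}{\tau^2}\to0. \tag{3.2.2}$$

Indeed, the last expression is at most $\lambda^{2k+5}H^{(1-a)/2}$ for $k\ge2$, and at most $\lambda^7H^{1/6-a}$ for $k=1$.

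Let $d=\lfloor c_0\log_2(1/H)\rfloor$ and $\kappa=2\pi\cdot4^{k/c_0}$. Then $d\asymp\log n$ and $(2\pi/\kappa)^d\le H^k$. Choose $h\in\mathcal H$ with $\kappa H\le h\le2\kappa H$, and let $D$ be the boundary width of $W_h$. Let $P$ be the largest even integer not exceeding $n-r-2D$, and set

$$N=n+(d+k)b,\qquad L=N-P.$$

Both $D$ and $L$ are at most $C\lambda b$. In particular $P\ge n/2$ and $N\le2P$.

For $\theta\in\mathbb R^{P/2}$, define a real-linear map $\Phi_\theta:\mathbb C^{P/2}\to\mathbb R^N$ by

$$(\Phi_\theta\xi)_t=\sqrt{2/P}\ \operatorname{Re}\sum_{j=1}^{P/2}\xi_j\exp\{it(\nu_j+\theta_j/N)\},\qquad\nu_j=(2j-1)\pi/P.$$

On any $P$ consecutive coordinates, $\Phi_0$ is an isometry onto $\mathbb R^P$. Hence $\|\Phi_0\|\le\sqrt2$, and the range of $\Phi_0$ consists of the vectors satisfying $u_{t+P}=-u_t$ for $t\le L$.

Let $T=\operatorname{diag}(t/N)$, and take products of vectors coordinatewise. Expanding the exponential gives

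$$\Phi_\theta\xi=\sum_{j\ge0}\frac1{j!}\,T^j\Phi_0[(i\theta)^j\xi]. \tag{3.2.3}$$

For $\|\theta\|_\infty\le1/4$ it follows that

$$\|\Phi_\theta-\Phi_0\|\le2\|\theta\|_\infty,\qquad\|\Phi_\theta\|\le2. \tag{3.2.4}$$

Call $\theta$ *admissible* if $\|\theta\|_\infty\le\tau\lambda$.

Let $\xi_s,\xi_s'\in\mathbb C^{P/2}$ and $z_s\in\mathbb R^N$ have independent standard normal real coordinates. Define the errors by

$$\epsilon_s=\Psi u_s,\qquad u_s=\Phi_\theta(\xi_s+\tau\xi_s')+\tau^2z_s,\qquad\Psi=\frac{\sqrt b}3A_b^k\Big(\frac{1-S^b}2\Big)^d. \tag{3.2.5}$$

For fixed $\theta$ these are independent segments of a stationary Gaussian sequence. Denote the error spectrum by $F_\theta$.

If $\theta$ is admissible, the covariance matrix of $u_s$ has norm at most $9$. The coefficient vector of $A_b^k$ has Euclidean norm at most $b^{-1/2}$. Therefore $(\sqrt b/3)A_b^ku_s$ has variance at most one. The remaining factor of $\Psi$ has a transfer function of modulus $|\sin(H\omega/2)|^d$. We conclude that

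$$\sigma^2\le1,\qquad V(4\pi/h)\le(4\pi/h)^{2r}(2\pi/\kappa)^{2d}\le CH^{2q}. \tag{3.2.6}$$

### 3.3 Estimation When the Frequencies Are Known

**Lemma (3.3.1)** If $\theta$ is admissible, then $R_{\rm lin}(F_\theta)\le CH^{2q}$.

**Proof:** At the interior points use $\tilde g=\hat g_h$. By Lemma (2.2.1)(c), Lemma (2.3.1)(b) and (3.2.6), these points contribute at most $CH^{2q}$ to the risk.

Let $I=\{D+1,\dots,D+P\}$, a set of interior points, and let $J$ be the set of $2D$ boundary points. By (3.2.4), the restriction $\Phi_\theta^I$ of $\Phi_\theta$ to the coordinates in $I$ has an inverse of norm at most $2$. The extrapolation map $G_\theta=\Phi_\theta(\Phi_\theta^I)^{-1}$ thus satisfies

$$\|G_\theta\|\le4,\qquad\|G_\theta-G_0\|\le C\tau\lambda.$$

Each row of $G_0$ copies one coordinate, possibly with a change of sign.

Write $\bar\epsilon^{[r]}=v+e$, where $e$ is the contribution of the $z_s$. Filters preserve the frequencies of sinusoids, so $v_J=(G_\theta v_I)_J$. Since $n\Delta A_b=H^{-1}(S^b-1)$ and $r<k$, each coordinate of $e$ has variance at most $(2/H)^{2r}\tau^4/m$.

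On $J$ use the linear estimator

$$\tilde g_J=\bar y_J^{[r]}-\big[G_\theta(\bar y^{[r]}-\tilde g)_I\big]_J .$$

Its error is

$$e_J-(G_0e_I)_J-[(G_\theta-G_0)e_I]_J+[G_\theta(\tilde g-g^{[r]})_I]_J .$$

The boundary therefore contributes at most

$$C(D/n+\tau^2\lambda^2)H^{-2r}\tau^4/m+CH^{2q}$$

to the risk. By (3.2.2), this is at most $CH^{2q}$. ∎

### 3.4 Estimation When the Frequencies Are Unknown

We first construct the bump that is to be hidden in the noise.

**Lemma (3.4.1)** There exist $g_0\in\mathcal G_2$ and $u_0\in\mathbb R^N$ such that $g_0(x_t)=(\Psi u_0)_t$ for $t=1,\dots,n$, and

$$\|g_0^{[r]}\|_n\ge c(H\log n)^q,\qquad\lambda^2m|u_0|/\tau\to0. \tag{3.4.1}$$

**Proof:** Fix an infinitely differentiable $\varphi$ supported in $[0,1]$ with $\|\varphi^{(k)}\|_{L_2}=1$. Put $w=dH$ and $f(x)=w^{k-1/2}\varphi(x/w-1)$. Let $g_0=A_b^kf$, with $S$ acting on functions as translation by $1/n$. Since $g_0$ is an average of translates of $f$, it belongs to $\mathcal G_2$.

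The $t$th coordinate of $g_0^{[r]}$ is a weighted average of $f^{(r)}$ over $[x_t,x_t+2kH]$. It therefore equals

$$w^{q-1/2}\{\varphi^{(r)}(x_t/w-1)+O(1/d)\}.$$

The quantity in braces is bounded away from zero at $cnw$ or more design points. This proves the first assertion of (3.4.1).

Write $f_t=f(x_t)$, which vanishes for $t\ge2db$. For $t\ge1$ define

$$u_{0t}=\frac{3\cdot2^d}{\sqrt b}\sum_{j\ge0}\binom{d-1+j}{j}f_{t+bj}.$$

The binomial series for $(1-S^b)^{-d}$ shows that $\Psi u_0=A_b^kf$ at all $t\ge1$. Because the bump lies at the boundary, only terms with $j<2d$ occur. Their binomial coefficients sum to $\binom{3d-1}d\le8^d$. Also $\sum_tf_t^2\le Cdb\,w^{2k-1}$. Hence

$$|u_0|^2\le C\,256^d\,d\,w^{2k-1}\le C\lambda^{2k}H^{2k-1-8c_0},$$

and the second assertion follows from (3.2.2). ∎

The next lemma shows that one small change of the frequencies, common to all subjects, can absorb the bump.

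**Lemma (3.4.2)** Let $\theta$ have independent $N(0,\tau^2)$ coordinates, independent of the other variables in (3.2.5). Then the total variation distance between the laws of $(u_1,\dots,u_m)$ and $(u_1+u_0,\dots,u_m+u_0)$ tends to zero.

**Proof:** *Step 1: a random linear system.* Define the $mL$ by $P/2$ matrix $X$ by

$$(X\alpha)_{s,t}=(\Phi_0[i\alpha\xi_s])_t,\qquad\alpha\in\mathbb R^{P/2},\quad s\le m,\quad t\le L.$$

Let $\mathcal E$ be the event that $\max_{s,j}|\xi_{sj}|\le\lambda$ and that the least eigenvalue of $XX^\top$ is at least $1/4$. We show that $\Pr(\mathcal E)\to1$.

The first requirement fails with probability at most $n^2e^{-\lambda^2/2}$. For the second, we may therefore replace $\xi_{sj}$ by $\xi_{sj}I\{|\xi_{sj}|\le\lambda\}$. The columns $X_j$ are then independent, and

$$|X_j|^2\le\Lambda:=2mL\lambda^2/P\le C\lambda^3n^{-\delta(1-a)}.$$

The truncated variables remain rotationally symmetric, and $(2/P)\sum_j\cos(\nu_jt)=I\{t=0\}$ for $|t|<P$. Thus $E(XX^\top)$ is $\mu$ times the identity, for some $\mu\ge1/2$.

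For a sum of independent nonnegative definite matrices of norm at most $\Lambda$ with this expectation, the matrix Chernoff inequality (Tropp, 2012) bounds the probability of an eigenvalue below $\mu/2$ by the dimension times $e^{-\mu/(8\Lambda)}$. Applied to $\sum_jX_jX_j^\top$, this bound tends to zero.

*Step 2: first-order absorption.* Condition on values of the $\xi_s$ in $\mathcal E$. Let $\alpha$ be the solution of least norm to

$$(X\alpha)_{s,t}=-(N/P)(u_{0t}+u_{0,t+P}),\qquad s\le m,\quad t\le L.$$

Then $|\alpha|\le C\sqrt m\,|u_0|$, which is less than $\tau$ by (3.4.1).

The vector $y=u_0-T\Phi_0[i\alpha\xi_s]$ satisfies

$$y_t+y_{t+P}=u_{0t}+u_{0,t+P}+(P/N)(X\alpha)_{s,t}=0,\qquad t\le L.$$

It therefore lies in the range of $\Phi_0$. Consequently there are vectors $\beta_s$ such that

$$u_0=T\Phi_0[i\alpha\xi_s]+\Phi_0\beta_s,\qquad|\beta_s|\le C\lambda\sqrt m\,|u_0|. \tag{3.4.2}$$

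Neither $\alpha$ nor the $\beta_s$ depend on $\theta$, the $\xi_s'$ or the $z_s$.

*Step 3: the remainder.* Define

$$\varrho_s=\Phi_{\theta+\alpha}(\xi_s+\tau\xi_s'+\beta_s)-\Phi_\theta(\xi_s+\tau\xi_s')-u_0.$$

By (3.4.2),

$$\varrho_s=\{(\Phi_{\theta+\alpha}-\Phi_\theta)\xi_s-T\Phi_0[i\alpha\xi_s]\}+\tau(\Phi_{\theta+\alpha}-\Phi_\theta)\xi_s'+(\Phi_{\theta+\alpha}-\Phi_0)\beta_s.$$

Let $\mathcal E'$ be the event that $\theta$ is admissible and $\max_{s,j}|\xi_{sj}'|\le\lambda$. Its probability tends to one. On $\mathcal E'$ we have

$$|(\theta+\alpha)^j-\theta^j|\le j(2\tau\lambda)^{j-1}|\alpha|,\qquad j\ge1.$$

Apply (3.2.3) and (3.2.4), noting that the term $j=1$ cancels inside the braces. The three parts of $\varrho_s$ have norms at most $C\tau\lambda^2|\alpha|$, $C\tau\lambda|\alpha|$ and $C\tau\lambda|\beta_s|$. Hence

$$|\varrho_s|\le C\tau\lambda^2\sqrt m\,|u_0|\qquad\text{on }\mathcal E'. \tag{3.4.3}$$

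*Step 4: a change of variables.* First replace each $z_s$ by $z_s-I\{\mathcal E'\}\varrho_s/\tau^2$. Then replace $\theta$ by $\theta+\alpha$ and each $\xi_s'$ by $\xi_s'+\beta_s/\tau$. When the original variables lie in $\mathcal E'$, these replacements change every $u_s$ into exactly $u_s+u_0$.

Translating a standard normal vector by $y$ changes its law by at most $|y|$ in total variation. The first replacement is a fixed translation once $\theta$ and the $\xi_s'$ are given. The second is a fixed translation. By (3.4.2) and (3.4.3), together they change the joint law by at most

$$\frac{C\tau\lambda^2m|u_0|}{\tau^2}+\frac{|\alpha|}\tau+\frac{(\sum_s|\beta_s|^2)^{1/2}}\tau\le\frac{C\lambda^2m|u_0|}\tau .$$

This tends to zero by (3.4.1). Averaging over the $\xi_s$ and adding the probabilities of the complements of $\mathcal E$ and $\mathcal E'$ completes the proof. ∎

**Theorem (3.4.1)** Let $p=2$, $0<\delta\le1$ and $0<a<1$, with $a<1/6$ if $k=1$. Suppose that $H=b/n$ and $m$ satisfy (3.2.1), and that $n$ is sufficiently large. For every estimator $\tilde g$ based on the $mn$ observations, there is a stationary Gaussian error process with $\sigma^2\le1$ whose spectrum satisfies

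$$R^*(F)\le R_{\rm lin}(F)\le CH^{2q},\qquad R(\tilde g,F)\ge cH^{2q}(\log n)^{2q}. \tag{3.4.4}$$

In particular, for $m\le n^a$,

$$c(\log n)^{2q}\le\Pi_{n,m}\le\sup_{F\in\mathcal F}\frac{R(\hat g,F)}{R^*(F)}\le C(\log n)^{2q}. \tag{3.4.5}$$

The constants depend only on $k$, $\delta$ and $a$.

**Proof:** Draw $\theta$ as in Lemma (3.4.2). The observations are $\Psi u_s$ if $g=0$, and $\Psi(u_s+u_0)$ if $g=g_0$. The total variation distance between their two laws tends to zero.

No estimate can lie at distance less than $\|g_0^{[r]}\|_n/2$ from both targets. The two probabilities of an error at least this large therefore sum to at least $1-o(1)$. Since $\theta$ is admissible with probability tending to one, there are an admissible $\theta$ and a $g\in\{0,g_0\}$ for which that probability is at least $1/3$. Thus $R(\tilde g,F_\theta)\ge\|g_0^{[r]}\|_n^2/12$.

Now (3.4.4) follows from (3.2.6), Lemma (3.3.1) and Lemma (3.4.1). For (3.4.5), take $b=1$ and $\delta=1$, and use Theorem (2.4.1)(ii). ∎

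The construction also shows that $M(F)$ need not give the order of $R^*(F)$ when $p=2$. Take $u_s=z_s$ in (3.2.5). Then (3.2.6) still holds, so $M(F)\le CH^{2q}$. On the other hand, $\sqrt m\,|u_0|\to0$, and the two-point argument above gives $R^*(F)\ge c(H\log n)^{2q}$.

### 3.5 Results for a Bounded Derivative

When $p=\infty$ the discrepancy is in the other direction: a nonlinear estimator can improve on $M(F)$. The next result shows that the exponent of the logarithm in Theorem (2.4.1)(iii) cannot be lowered.

**Theorem (3.5.1)** Let $p=\infty$ and $0<\eta<1$. For all sufficiently large $n$ there is an $F\in\mathcal F$ with $M(F)>0$ and

$$R^*(F)\le(\log n)^{-\eta}\min\{M(F),R_{\rm lin}(F)\}.$$

**Proof:** Fix an integer $d$ with $d/(d+1)>\eta$. Constants may now depend on $d$. Let $J$ be the largest integer with $P=4^{J+1}\le n/2$. For each of the $Q=\binom Jd$ subsets $I$ of $\{0,\dots,J-1\}$ of size $d$, put

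$$\nu_I=\frac{2\pi}P\Big(4^J+\sum_{j\in I}4^j\Big)\in[\pi/2,\,2\pi/3].$$

Let $\bar\epsilon(x_t)=v\sum_I\operatorname{Re}(\xi_Ie^{i\nu_It})$, where $v^2=n^{-2k}/Q$ and the $\xi_I$ have independent standard normal real and imaginary parts. Then $F$ has mass $n^{-2k}$, all of it at $|\omega|\ge\pi n/2$. Hence $M(F)\ge cn^{-2q}$, and $R_{\rm lin}(F)\ge cn^{-2q}$ by Lemma (2.1.1).

Let $\mathcal V\subset\mathbb R^n$ be the span of these sinusoids. The coset $\bar y+\mathcal V=g+\mathcal V$ is observed without error. The vectors of design-point values of members of $\mathcal G_\infty$ form a closed convex set. Let $g_1$ be the shortest such vector in the coset. It is observable and nonrandom, and $f=g-g_1$ satisfies

$$f_t=\operatorname{Re}\sum_Ic_Ie^{i\nu_It},\qquad|\Delta^kf_t|\le2n^{-k}\quad(t\le P),$$

for some complex $c_I$. The data determine the variables $c_I+v\xi_I$.

For complex $z_0,\dots,z_J$ of modulus one, form the nonnegative product

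$$\prod_{j=0}^J\{1+\operatorname{Re}(z_je^{-2\pi i4^jt/P})\}.$$

The sums $\sum_je_j4^j$ with $e_j\in\{0,\pm1\}$ are distinct modulo $P$. Thus the product has average one over $t=1,\dots,P$, and its average against $e^{i\nu_It}$ is $2^{-d-1}z_J\prod_{j\in I}z_j$. Averaging it against $\Delta^kf$ and varying $z_J$, we obtain

$$\Big|\sum_I(e^{i\nu_I}-1)^kc_I\prod_{j\in I}z_j\Big|\le2^{d+2}n^{-k}.$$

Put $\varrho=2d/(d+1)$. The inequality of Bohnenblust and Hille (1931) states that the $\ell_\varrho$ norm of the coefficients of a homogeneous polynomial of degree $d$ is at most $C_d$ times its supremum over variables of modulus one, whatever the number of variables. Since $|e^{i\nu_I}-1|\ge1$, it gives $\sum_I|c_I|^\varrho\le Cn^{-k\varrho}$.

Apply soft thresholding at level $v\sqrt{2\log(2Q)}$ to the $2Q$ real coordinates of the $c_I+v\xi_I$. By Theorem 1 of Donoho and Johnstone (1994), the total mean squared error is at most

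$$\{2\log(2Q)+1\}\Big\{v^2+2\sum_I\min(|c_I|^2,v^2)\Big\}\le Cn^{-2k}Q^{-1/(d+1)}\log Q,$$

where we used $\min(|c_I|^2,v^2)\le|c_I|^\varrho v^{2-\varrho}$.

The sinusoids are orthogonal over a period, and the design is covered by at most eight periods. The resulting estimator of $g$ therefore has risk of at most the same order. Taking difference quotients multiplies the risk by at most $(2n)^{2r}$. Since $Q\asymp(\log n)^d$,

$$R^*(F)\le Cn^{-2q}(\log n)^{-d/(d+1)}\log\log n,$$

which proves the theorem. ∎

### 3.6 Summary

For an equally spaced design with stationary Gaussian errors and $\sigma^2/m\le1$, the conclusions are as follows.

(1) For $2<p<\infty$, the correlation affects the order of the minimax risk only through the cumulative spectrum $V$. A kernel estimator attains that order by selecting its bandwidth from the sample means.

(2) For $p=2$, knowledge of the correlation can be worth a factor of order $(\log n)^{2(k-r)}$, and no more. In the range of $m$ covered by Theorem (3.4.1), no method of estimating the correlation improves on this worst-case order.

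(3) For $p=\infty$, the kernel estimator is within a constant factor of every linear estimator, including those designed for the true correlation. Nonlinear estimators can gain a factor $(\log n)^{1-o(1)}$ over linear ones, and no more than $C\log n$.

(4) The bandwidth rule requires the class $\mathcal G_p$ to be known, and the constants have not been optimized. The extreme spectra of Chapter 3 depend on $n$ and are far from the Ornstein–Uhlenbeck form. We have not determined the order of $\Pi_{n,m}$ for $p=\infty$, or for $p=2$ outside the stated range of $m$.
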